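# On Self-Tuning Sequential Elimination: When Best-Arm Identification Needs No log K Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-budget best-arm identification with $K$ arms, not knowing the gaps costs a factor $\log K$ in the worst-case error exponent. We show that this cost disappears once the gaps grow with the rank, even extremely slowly. We develop an elimination algorithm that learns its own budget allocation. If the gap of the $k$-th arm is measured from the $\omega(k)$-th best arm, the algorithm pays the factor $\sum_k 1/(k\omega(k))$ in place of $\log K$. A matching lower bound holds for every nondecreasing $\omega(k)\le\sqrt k$. The factor is already bounded for $\omega(k)\approx\log^2k$. One algorithm therefore matches a gap-informed oracle, up to a constant, on all power-law mean profiles and on typical draws from all log-concave populations. For Bernoulli arms drawn from an unknown population with tail index $\alpha$, we establish a phase transition as $K\to\infty$. If $\alpha\ge2$, the optimal fixed-budget exponent equals the fixed-confidence one, including the leading constant. If $\alpha<2$, no algorithm stays within a fixed factor of the oracle with probability tending to one.

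## I. Introduction

In best-arm identification, a player samples $K$ unknown reward distributions and then names the one with the largest mean. The player either samples until a prescribed confidence is reached, or spends a fixed budget of $T$ pulls. The first setting has a complete asymptotic theory. Each instance has a characteristic time $T^*$, and one algorithm reaches error $\delta$ with about $T^*\ln(1/\delta)$ expected pulls, which is optimal [2].

The fixed-budget setting looks worse. Let $H_1$ be the sum of the inverse squared gaps. A player who knows $H_1$ obtains an error exponent of order $1/H_1$ [3]. Without this knowledge, every algorithm loses a factor $\log K$ on some instance [4]. The question of whether the setting has an instance-wise complexity [5] has accordingly been answered in the negative [6], [7].

These are worst-case statements. Shahrampour, Noshad and Tarokh [1] showed that sequential elimination avoids the logarithm in several reward regimes if it divides the budget by a suitable power $p$ of the number of remaining arms. The right $p$ depends on the unknown instance, and they asked for a method that adjusts the allocation to the environment by itself. By [4], no such method succeeds everywhere. We determine a sharp condition under which one does.

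### A. Our Contribution

Our starting point is that the runner-up arms reveal the difficulty of the problem. Noise can hide one good arm, but hiding $m$ good arms is $m$ times as costly on the exponential scale. This leads to three results.

1. **The price of self-tuning.** For each reference function $\omega$, we give a finite-budget guarantee with price $C_\omega=\sum_k1/(k\omega(k))$ and a matching lower bound (Theorems 2 and 3). The case $\omega\equiv1$ is the classical $\log K$. The price is bounded exactly when the series converges.
2. **A separation from fixed schedules.** Our algorithm has exponent of order $1/H_1$ whenever the gaps are convex in the logarithm of the rank. Every predetermined elimination schedule loses $\log K$ on this class (Corollary 5 and Proposition 6).
3. **A complexity for typical instances.** A refined final pass attains the sharp constant (Theorem 4). For many randomly drawn arms, a fixed budget is then as efficient as optimal stopping if and only if the tail index of the population is at least two (Theorem 7).

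### B. Related Work

Successive Rejects [3] and Sequential Halving [8] use predetermined schedules. Khair and Komiyama [9] found the best such schedule for the worst case over Gaussian instances and showed that it is asymptotically minimax among all algorithms. Continuous Rejects [10] and Almost Tracking [11] adapt the allocation to the data, but their explicit guarantees retain a factor $\log K$. The reduction from fixed confidence in [12] also loses logarithmic factors.

For an arbitrary complexity measure, the optimal exponent is bounded by the value of a game [13], and half of that value is attainable [11]. Those results leave the game to be solved for each measure. We identify measures for which the price is bounded, and we avoid the factor two on typical instances.

We build on several earlier ideas. Estimating the complexity during play was proposed, without a guarantee, in [3]. Knowledge of the best mean is known to remove the logarithm [14]. Zhao et al. [15] showed that having many acceptable arms multiplies the exponent of Sequential Halving. We use a related effect to estimate a schedule, although only one arm is acceptable. Our lower bounds start from the construction of [4].

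### C. Organization

Section II states the problem and summarizes the guarantees. Section III presents the algorithm and its analysis. Section IV treats specific regimes, and Section V treats the many-arm limit. Section VI concludes, and Section VII contains the proofs.

## II. Preliminaries

**Notation:** We write $[K]=\{1,\dots,K\}$ and $a\vee b=\max\{a,b\}$, with $1/0=\infty$ and $1/\infty=0$. The letter $c$ denotes a positive constant that may change between occurrences and is universal unless stated otherwise. The Bernoulli relative entropy $\mathrm{kl}$ satisfies
$$2(y-x)^2\le \mathrm{kl}(x,y)\le\frac{(y-x)^2}{y(1-y)}.\tag{1}$$
For $x\le y$ we set $g(x,y)=1/\mathrm{kl}(x,y)$.

### A. Problem Statement

There are $K\ge2$ arms. Each yields i.i.d. rewards in $[0,1]$, independently of the others. For the analysis we sort the means as $\mu_1>\mu_2\ge\dots\ge\mu_K$ and put $\Delta_k=\mu_1-\mu_k$. The average of the first $n$ rewards of arm $i$ is $\bar x_{i,n}$.

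Let $P_e$ be the probability of naming a suboptimal arm after at most $T$ pulls. The *error exponent* is
$$\mathcal E=\liminf_{T\to\infty}\frac1T\ln\frac1{P_e}.$$
An algorithm is *consistent* if $P_e\to0$ on every instance.

A *schedule* is a sequence of integers $n_1\ge\dots\ge n_K\ge1$. A *pass* with this schedule works as follows. For $k=K,\dots,2$, it brings each of the $k$ remaining arms to $n_k$ pulls and discards one with the smallest average. It uses at most $\sum_kn_k$ pulls. Repeated values of $n_k$ discard several arms at once, so passes cover the general elimination framework of [1].

When $k$ arms remain, one of them has index at least $k$. As in [3], Hoeffding's inequality and a union bound give
$$\mathbb P(\text{arm 1 is discarded when }k\text{ arms remain})\le K e^{-n_k\Delta_k^2}.\tag{2}$$
An oracle that takes $n_k$ proportional to $\Delta_{k\vee2}^{-2}$ therefore has $\mathcal E\ge1/(2H_1)$, where $H_1=\sum_{k\ge2}\Delta_k^{-2}$.

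**Problem 1.** *Determine when the schedule can be learned within the budget, with only a constant or vanishing loss in the error exponent.*

### B. Previous Performance Guarantees and Our Result

Earlier bounds use
$$H_2=\max_{k\ge2}\frac{k}{\Delta_k^2},\qquad H(p)=\max_{k\ge2}\frac{k^p}{\Delta_k^2},\qquad C_p=\sum_{k=1}^K(k\vee2)^{-p},$$
where $H_2/2\le H_1\le H_2\ln K$.

A *reference function* is a nondecreasing integer function $\omega$ on $\{2,3,\dots\}$ with $1\le\omega(k)\le\sqrt k$. Define
$$H_\omega=\sum_{k=2}^K\frac1{(\mu_{\omega(k)}-\mu_k)^2},\qquad C_\omega=\sum_{k=2}^K\frac1{k\,\omega(k)}.$$
Thus $H_\omega\ge H_1$ measures the gap of arm $k$ from arm $\omega(k)$. For sharp constants we also need
$$G_\omega=\sum_{k=2}^Kg(\mu_k,\mu_{\omega(k)}),\qquad G=\sum_{k=2}^Kg(\mu_k,\mu_1).$$

**Table I.** Guarantees of the form $\mathcal E\ge1/A$. Universal factors are omitted, except in the last row.

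| Algorithm | Knowledge needed | $A$ |
|---|---|---|
| Successive Rejects [3], Sequential Halving [8] | none | $H_2\ln K$ |
| Almost Tracking [11], $H_1$-SR [9] | none | $H_1\ln K$ |
| Nonlinear elimination [1] | a suitable $p$ | $C_pH(p)$ |
| UCB-E [3] | $H_1$ | $H_1$ |
| Theorem 2 | none | $C_\omega H_\omega$ |
| Theorem 4 | none | $G_\omega+\varepsilon H_\omega+c_\varepsilon\Delta_2^{-2}$ |

The reference function need not be tuned. All of our applications use
$$\omega_*(k)=\big\lfloor\min\{\sqrt k,\;1+\ln^2k\}\big\rfloor,$$
for which $C_{\omega_*}$ is bounded uniformly in $K$.

## III. Self-Tuning Sequential Elimination

The algorithm runs several passes, indexed by decreasing powers of three. Pass $m$ has its sample sizes divided by $m$, so each average is $m$ times less reliable on the exponential scale. To compensate, it estimates gaps through order statistics that tolerate $m/3$ arbitrarily wrong arms. The next pass uses these estimates to discard the low-ranked arms cheaply, and it spends the savings on arms closer to the top.

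For $m\ge3$, let $k_m=\min\{k:\omega(k)\ge m\}$, with $\min\emptyset=\infty$, and let $s_m=2k_m$. Put $s_1=2$. Given a power of three $m_0$, the pass indices are
$$\mathcal M=\big\{m\in\{m_0,3m_0,9m_0,\dots\}:\ m\le m_0(1+\ln K),\ s_m\le K\big\}.$$
Let $\sigma_m=s_{3m}$ if $3m\in\mathcal M$, and $\sigma_m=K$ otherwise. Finally, let
$$Z=\sum_{m\in\mathcal M}\frac{2+\ln\sigma_m}{m}.$$

> **Fig. 1. Self-Tuning Sequential Elimination**
>
> **Input:** budget $T$, reference function $\omega$, and a starting allocation $z$, which is any positive nonincreasing probability vector on $[K]$.
>
> **Initialize:** $m_0=1$, $B=T/(2Z)$, $v=0$.
>
> For $m\in\mathcal M$ in decreasing order:
>
> 1. Run a pass on all $K$ arms, with fresh samples and
> $$n_k=\left\lceil\frac Bm\left(\frac{\mathbf 1\{k\le\sigma_m\}}k+v_k\right)+\frac T4z_k\mathbf 1\{m=1\}\right\rceil.$$
> If $m=1$, stop.
> 2. Sort the last averages of all $K$ arms as $\hat\mu_{(1)}\ge\dots\ge\hat\mu_{(K)}$. With $b=m/3$, set
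> $$\hat u=\hat\mu_{(2b)},\qquad \hat\ell_k=\hat\mu_{(k-2b)},\qquad \hat D_k=\hat u-\hat\ell_k\qquad(s_m\le k\le K).$$
> 3. Let $v$ be the probability vector on $[K]$ with $v_k\propto\hat D_{k\vee s_m}^{-2}$. If $\hat D_{s_m}=0$, let $v$ be uniform.
>
> **Output:** the survivor of the last pass.

Every schedule in Fig. 1 is nonincreasing, and there are at most $1+\log_3(1+\ln K)$ passes. They use at most $BZ+T/4+K|\mathcal M|$ pulls, which respects the budget when $T\ge4K|\mathcal M|$. For smaller $T$, the algorithm outputs an arbitrary arm.

**Theorem 2.** *For every reference function, instance and budget, the algorithm in Fig. 1 satisfies*
$$P_e\le\exp\left(c\ln^2K-\frac{T}{c\,C_\omega H_\omega}\right).\tag{3}$$
*It also satisfies*
$$P_e\le K^2\exp\left(-\frac T4\min_{k\ge2}z_k\Delta_k^2\right).\tag{4}$$

With $z_k=(k\vee2)^{-p}/C_p$, the exponent in (4) is $1/(4C_pH(p))$. The algorithm thus keeps the guarantee of its starting nonlinear rate, up to a constant, while gaining (3). For $p=1$ it retains the optimal worst-case order. Bound (3) becomes effective at budgets of order $C_\omega H_\omega\ln^2K$. For comparison, the bound for Successive Rejects in [3] becomes effective at order $H_2\ln^2K$.

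No algorithm can improve the factor $C_\omega$, even on instances where $H_\omega$ and $H_1$ are comparable.

**Theorem 3.** *For every reference function, $K$, $T$ and algorithm, there is a Bernoulli instance with $H_\omega\le160H_1$ on which*
$$P_e\ge\frac14\exp\left(-\frac{1400\,T}{C_\omega H_\omega}\right).$$

Hence, on the class $\{H_\omega\le160H_1\}$, the best achievable worst-case value of $\mathcal EH_1$ has order exactly $1/C_\omega$. The price is of order $\ln K$ for $\omega\equiv1$ and of order $\ln\ln K$ for $\omega(k)\asymp\ln k$. It is bounded for $\omega(k)\asymp\ln^{1+a}k$ with any $a>0$.

When the series converges, the learning passes can be confined to an arbitrarily small share of the budget. The remainder goes to a final pass whose schedule uses $g(\hat\ell_k,\hat u)$.

**Theorem 4.** *Suppose $\sum_{k=2}^\infty1/(k\omega(k))<\infty$, and let $\varepsilon\in(0,1)$. There is a variant of the algorithm, and a constant $c_\varepsilon$ depending only on $\varepsilon$ and $\omega$, such that for every instance and budget,*
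$$P_e\le\exp\left(c_\varepsilon\ln^2K-\frac{T}{G_\omega+\varepsilon H_\omega+c_\varepsilon\Delta_2^{-2}}\right).$$
*The variant also satisfies (4) with $\varepsilon T/13$ in place of $T/4$.*

The coefficient of $G_\omega$ is one. Section V shows that it is optimal.

## IV. Performance in Several Sub-optimality Regimes

From now on, the algorithms use $\omega=\omega_*$. We say that the gaps are *convex in log-rank* if $\Delta_k=\phi(\ln k)$ for a convex function $\phi$ with $\phi(0)=0$. Examples, with $h>0$, are:

- $\mu_k=a-hk^\beta$ for any $\beta>0$, including the arithmetic progression of [1];
- $\mu_k=a-h\ln k$;
- $\mu_k=a-hr^k$ for any $r>1$.

**Corollary 5.** *The algorithm in Fig. 1 satisfies*
$$P_e\le\exp\big(c\ln^2K-T/(cAH_1)\big)\quad\text{for all }T$$
*in each of the following regimes.*

1. *$\Delta_{\omega_*(k)}\le\rho\Delta_k$ for all $k\ge2$ and some $\rho<1$. Here $A=(1-\rho)^{-2}$.*
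2. *The gaps are convex in log-rank. Here $A=4$.*
3. *The means are i.i.d. from a continuous distribution function $F$ with $1-F$ log-concave. Here the bound holds with probability at least $1-\delta$ over the means, and $A$ depends only on $\delta$.*

In the first regime it suffices that gaps double between rank about $\ln^2k$ and rank $k$. The third includes every log-concave density, with a constant independent of $F$ and $K$.

Learning the schedule is essential for this conclusion.

**Proposition 6.** *Consider a single pass with any deterministic schedule depending only on $K$ and $T$. There is a Bernoulli instance with gaps convex in log-rank on which $\mathcal E\le c/(H_1\ln K)$.*

This applies to every choice of $p$ in [1], every mixture of those schedules, and the schedule of [9]. On the same instances, Corollary 5 gives an exponent that is larger by a factor of order $\ln K$.

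## V. Randomly Drawn Arms

Let the rewards be Bernoulli, with means drawn independently from a continuous distribution function $F$ with upper endpoint $x^*\in(0,1)$. We say that $F$ has *tail index* $\alpha\in(0,\infty)$ if
$$1-F(x^*-t)=t^\alpha L(t),$$
where $L$ is slowly varying as $t\downarrow0$. A uniform population has $\alpha=1$, and a density that vanishes linearly at $x^*$ has $\alpha=2$.

We study the exponent $\mathcal E$ on the realized instance, which is a random variable. The benchmark is the fixed-confidence characteristic time of [2], given by
$$\frac1{T^*}=\sup_w\,\min_{k\ge2}\,\inf_{x}\big\{w_1\mathrm{kl}(\mu_1,x)+w_k\mathrm{kl}(\mu_k,x)\big\},\tag{5}$$
where $w$ ranges over probability vectors.

**Theorem 7.** *Let $F$ have tail index $\alpha$, and let $K\to\infty$.*

1. *For every $\alpha$, the algorithm of Theorem 4 has $1/(\mathcal EG)$ bounded in probability.*
2. *If $\alpha\ge2$, then $T^*/G\to1$ in probability, and that algorithm satisfies*
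$$\mathbb P\left(\mathcal EG\ge1-\frac{\varepsilon}{x^*(1-x^*)}\right)\to1.$$
*Moreover, one sequence $\varepsilon_K\to0$, independent of $F$, gives $\mathcal ET^*\to1$ in probability whenever $\alpha>2$.*
3. *If $\alpha\ge2$, every consistent algorithm, even one that knows $F$, satisfies*
$$\limsup_K\mathbb E\min\{\mathcal EG,a\}\le1\quad\text{for all }a>0.$$
4. *If $\alpha<2$, every algorithm, even one that knows $F$, satisfies*
$$\liminf_K\mathbb P(\mathcal EG\le a)>0\quad\text{for all }a>0.$$

By parts 2 and 3, typical instances with $\alpha\ge2$ have a fixed-budget complexity, and it equals the fixed-confidence complexity. This contrasts with the worst-case results of [6], [7]. For $\alpha<2$, the loss against the oracle stays bounded in probability, but every threshold is exceeded on a nonvanishing fraction of instances.

## VI. Conclusion

We answered the self-tuning question of [1] with matching upper and lower bounds. An elimination schedule can be learned at a price of order $\sum_k1/(k\omega(k))$, so very slow growth of the gaps removes the $\log K$ factor. For large populations with tail index at least two, neither the unknown gaps nor the fixed budget costs anything to first order.

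Our results are theoretical, and we have not optimized the constants. Two natural questions remain: whether the same gains hold at budgets below order $H_1\ln^2K$, and whether they extend to side observations.

## VII. Appendix

**Fact 1** (Hoeffding [16]). *An average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ deviates by at least $t$ in a given direction with probability at most $e^{-2nt^2}$. For $y\le\mu$, it is at most $y$ with probability at most $e^{-n\,\mathrm{kl}(y,\mu)}$.*

In lower bounds, instances are labelled vectors, and their complexities are computed after sorting.

**Fact 2** (Change of measure [17]). *Let $\lambda,\mu$ be Bernoulli instances, and let $N_i$ count the pulls of arm $i$. For any event $A$ determined by the run,*
$$\sum_i\mathbb E_\lambda[N_i]\,\mathrm{kl}(\lambda_i,\mu_i)\ge\mathbb P_\lambda(A)\ln\frac1{\mathbb P_\mu(A)}-\ln2.$$

Put $w_i(\lambda)=\liminf_T\mathbb E_\lambda[N_i]/T$, so that $\sum_iw_i(\lambda)\le1$. Suppose $P_e\to0$ on $\lambda$, and $\mu$ is obtained by raising a suboptimal arm $i$ above all others. Taking $A$ to be success on $\lambda$ gives
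$$\mathcal E(\mu)\le w_i(\lambda)\,\mathrm{kl}(\lambda_i,\mu_i).\tag{6}$$

**Fact 3.** *For every $\xi>0$ there is $\tau\in(0,1/3]$ with the following property. If $x<y$, $x'\le x+\tau(y-x)$ and $y'\ge y-\tau(y-x)$, all in $[0,1]$, then*
$$g(x',y')\le g(x,y)+\xi(y-x)^{-2}.$$

*Proof.* By monotonicity, we may assume that both constraints are equalities. Let $V(x,y)=(y-x)^2g(x,y)$. Integrating $\partial_y\mathrm{kl}$ gives
$$\frac1{V(x,y)}=\int_0^1\frac{t\,dt}{u_t(1-u_t)},\qquad u_t=x+t(y-x).$$
This formula extends $V$ to the compact triangle $0\le x\le y\le1$. For $0<y<1$, the integrand is at most $1/(y(1-y))$, so $V$ is continuous there. For $y\in\{0,1\}$, the integral is infinite, and Fatou's lemma gives continuity with $V=0$. Thus $V$ is bounded and uniformly continuous. The claim follows from $(y-x)^2g(x',y')=V(x',y')/(1-2\tau)^2$. ∎

### Analysis of the Learning Passes

Define the trimmed gaps $D_{m,k}=\mu_m-\mu_{k-m}$, which are nondecreasing in $k$. In this subsection we assume $H_\omega<\infty$. For $m\ge3$ with $s_m\le K$,
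$$\sum_{k=1}^KD_{m,k\vee s_m}^{-2}\le3H_\omega,\qquad\text{and hence}\qquad kD_{m,k}^{-2}\le3H_\omega\quad(k\ge s_m).\tag{7}$$
To see this, note that $\mu_m-\mu_i\ge\mu_{\omega(i)}-\mu_i$ for $i\ge k_m$. Each term with $k>s_m$ is therefore bounded by term $i=k-m$ of $H_\omega$. Each of the first $s_m$ terms is bounded by every term with $k_m\le i\le s_m-m$. There are at least $s_m/3$ such indices, because $k_m\ge m^2\ge3m$.

**Lemma 8.** *Let $m=3b\ge3$, $s=s_m\le K$, $0<\eta\le1/12$ and $x>0$. Suppose a pass has a deterministic schedule with $2\eta^2n_kD_{m,k}^2\ge x$ for all $k\ge s$. With probability at least $1-(2K^2e^{-x})^{b+1}$, for all $k\ge s$,*
$$\hat u\ge\mu_m-2\eta D_{m,k},\qquad \hat\ell_k\le\mu_{k-m}+2\eta D_{m,k},\tag{8}$$
$$\mu_b\ge\hat u-3\eta\hat D_k,\qquad \mu_{k-b}\le\hat\ell_k+3\eta\hat D_k.\tag{9}$$
*In particular,*
$$\tfrac23D_{m,k}\le\hat D_k\le2D_{b,k}.\tag{10}$$

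*Proof.* Let $e_k=\sqrt{x/(2n_k)}$, so that $e_k\le\eta D_{m,k}$ for $k\ge s$. Draw all reward sequences in advance. Call arm $i$ *good* if $|\bar x_{i,n_k}-\mu_i|\le e_k$ for every $k$, and *bad* otherwise. Arms are bad independently, each with probability at most $2Ke^{-x}$. With the stated probability, at most $b$ arms are bad. We work on this event.

Suppose a good arm $i$ is discarded when $k\ge s$ arms remain. At least $k-b$ of these arms are good, so one good remaining arm has index at least $k-b$. Comparing averages gives $\mu_i\le\mu_{k-b}+2e_k$. Therefore
$$e_k\le\eta(\mu_m-\mu_{k-b})\le\eta(\mu_m-\mu_i)+2\eta e_k,$$
which yields $e_k\le2\eta(\mu_m-\mu_i)$. Every other good arm finishes with error at most $e_s$.

The last average of each good arm $i$ thus lies in $[f_-(\mu_i),f_+(\mu_i)]$, where
$$f_\pm(y)=y\pm\max\{2\eta(\mu_m-y),\,e_s\}.$$
Both functions are increasing. Since at most $b$ arms are bad,
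$$f_-(\mu_{j+b})\le\hat\mu_{(j)}\le f_+(\mu_{j-b})\qquad(b<j\le K-b).$$
Taking $j=2b$ and $j=k-2b$ gives
$$\mu_m-e_s\le\hat u\le\mu_b+e_s,\qquad f_-(\mu_{k-b})\le\hat\ell_k\le f_+(\mu_{k-m}).$$

Because $e_s\le\eta D_{m,k}$, we obtain (8). It follows that $\hat D_k\ge\frac23D_{m,k}$ and $e_s\le\frac32\eta\hat D_k$, which gives the first part of (9).

The second part is trivial unless $\mu_{k-b}>\hat\ell_k$. In that case $\mu_m-\mu_{k-b}\le\hat D_k+e_s\le\frac98\hat D_k$, and the claim follows from $f_-(\mu_{k-b})\le\hat\ell_k$. Finally, (9) gives $D_{b,k}\ge(1-6\eta)\hat D_k\ge\hat D_k/2$. ∎

**Lemma 9.** *Run the passes of Fig. 1 with any power of three $m_0$ and any $B>0$, and let $0<\eta\le1/12$. All passes with $m\ge3$ satisfy (8)–(10), except with probability*
$$\exp\left(c\,m_0\ln^2K-\frac{\eta^2B}{41H_\omega}\right).\tag{11}$$
*Moreover,*
$$Z\le\frac9{m_0}+\sum_{k=2}^K\frac5{k\,(m_0\vee\omega(k))}.\tag{12}$$

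*Proof.* Condition on the history before pass $m\ge3$, and suppose that all earlier passes satisfied (10). The new schedule is then deterministic, and the new samples are independent of the history.

For $s_m\le k\le\sigma_m$, we have $n_k\ge B/(mk)$, so (7) gives $n_kD_{m,k}^2\ge B/(3mH_\omega)$. For $k>\sigma_m$, the previous pass had index $3m$. Applying (10) and (7) to that pass gives
$$v_k\ge\frac{(2D_{m,k})^{-2}}{\frac94\cdot3H_\omega}=\frac1{27H_\omega D_{m,k}^2}.\tag{13}$$
Lemma 8 therefore applies with $x=2\eta^2B/(27mH_\omega)$. The conditional failure probability is at most
$$(2K^2)^{m/3+1}\exp\big(-\eta^2B/(41H_\omega)\big).$$
Summing over the first failing pass, and using $m\le m_0(1+\ln K)$, proves (11).

For (12), if $3m\in\mathcal M$ or $s_{3m}>K$, then $\sigma_m=\min\{K,2k_{3m}\}$. Comparing the harmonic sum with an integral gives
$$\ln\sigma_m\le2+\sum_{2\le k\le K:\ \omega(k)<3m}\frac1k.$$
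Otherwise, $m$ is the largest index and $3m>m_0\ln K$, so $(\ln\sigma_m)/m\le3/m_0$. Now exchange the sums and use
$$\sum_{m\in\mathcal M}\frac4m\le\frac6{m_0},\qquad\sum_{m\in\mathcal M:\ 3m>\omega(k)}\frac1m\le\frac{9/2}{m_0\vee\omega(k)}.\qquad∎$$

### Proof of Theorem 2

If $T<4K|\mathcal M|$, both bounds are trivial, since $H_\omega\ge K-1$, $C_\omega\ge1/2$, $z_K\le1/K$ and $|\mathcal M|\le2\ln K$. Otherwise, the last pass always has $n_k\ge Tz_k/4$, so (2) gives (4).

For (3), we may assume $H_\omega<\infty$. By (12), $Z\le23C_\omega$, so $B\ge T/(46C_\omega)$. Apply Lemma 9 with $\eta=1/12$, and condition on a successful history before the last pass.

For $2\le k\le\sigma_1$, use $n_k\ge B/k$ and $k/\Delta_k^2\le2H_\omega$. For $k>\sigma_1$, inequality (13) holds with $m=1$, and $D_{1,k}\le\Delta_k$. In both cases $n_k\Delta_k^2\ge B/(27H_\omega)$. By (2), the last pass errs with probability at most $K^2e^{-B/(27H_\omega)}$. Adding (11) proves (3). ∎

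### Proof of Theorem 3

Let $\gamma=1/(8K)$ and $\lambda_i=1/2-\gamma i$. Since $\omega(i)\le i/2$, this instance has $H_\omega\le4H_1$. If its error probability is at least $1/2$, we are done. Assume otherwise.

Let $k$ range over $1,2,4,\dots$ with $2k\le K$. Let $W_k$ be the expected number of pulls, under $\lambda$, of the arms in $(k,2k]$. We have $\sum_kW_k\le T$. Grouping the terms of $C_\omega$ into the intervals $[2k,4k)$ gives $\sum_k1/\omega(2k)\ge C_\omega$. Hence some $k$ satisfies
$$\omega(2k)W_k\le T/C_\omega.$$

Put $m=\omega(2k)\le k$, and select the $m$ arms of $(k,2k]$ with the fewest expected pulls. Form an instance $\mu$ by raising their means to
$$\tfrac12+\gamma k(1+j/m),\qquad j=1,\dots,m.$$
All means lie in $[3/8,5/8]$. We bound the terms of $H_\omega(\mu)$ according to the rank $i$.

- For $2\le i\le m$, the relevant difference is at least $\gamma ki/(2m)$. Since $m^2\le2k$, these terms sum to at most $6/(\gamma^2k)$.
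- For $m<i\le2k$, we have $\omega(i)\le m$, so the difference is at least $\gamma k$. These terms sum to at most $2/(\gamma^2k)$.
- For $i>2k$, the difference is at least $\gamma i/2$, because consecutive means are at least $\gamma$ apart. These terms sum to at most $2/(\gamma^2k)$.

Thus $H_\omega(\mu)\le10/(\gamma^2k)$. At least $k$ suboptimal arms have gap at most $4\gamma k$, so $H_1(\mu)\ge1/(16\gamma^2k)$. This proves $H_\omega\le160H_1$.

Each raised mean moves by at most $4\gamma k$. By (1), the left side of Fact 2 is at most
$$\frac{mW_k}{k}\cdot70\gamma^2k^2\le\frac{700\,T}{C_\omega H_\omega(\mu)}.$$
Apply Fact 2 to the event that the arm labelled 1 is returned. This event has probability at least $1/2$ under $\lambda$ and is an error under $\mu$. The claimed bound follows. ∎

### Proof of Theorem 4

*The algorithm.* Put $\xi=\varepsilon/13$, take $\tau$ from Fact 3, and let $\eta=\tau/4$. By (12) and dominated convergence, there is a power of three $m_0\ge3/(\xi\eta^2)$ such that $Z\le\eta^2\xi^2/41$ for every $K$. Write
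$$m=m_0,\qquad b=m/3,\qquad s=s_m,\qquad s'=\lceil s/\xi\rceil.$$
These numbers depend only on $\varepsilon$ and $\omega$.

If $K>s'$, run the passes of Fig. 1 with this $m_0$ and with $B=\xi T/Z$. From the estimates of the last one, form the nonincreasing sequence
$$\hat g_k=g(\hat\ell_k,\hat u)+\xi\hat D_k^{-2}\quad(k\ge s),\qquad\text{and set}\qquad X=\frac{(1-4\xi)T}{\sum_{k=1}^K\hat g_{k\vee s'}}.$$
Return the survivor of one more pass, with fresh samples and
$$n_k=\left\lceil X\hat g_{k\vee s'}+\frac{\xi T}{s'}\mathbf 1\{k\le s'\}+\xi Tz_k\right\rceil.$$
Omit the first term if $K\le s'$ or $\hat D_s=0$.

The budget is respected when $\xi T\ge K(|\mathcal M|+1)$. For smaller $T$, both claimed bounds are trivial. The analogue of (4) follows from (2), so assume $H_\omega<\infty$.

*The learned schedule.* Suppose $K>s'$. By Lemma 9, the learning passes fail with probability at most
$$\exp\big(c_\varepsilon\ln^2K-T/(\xi H_\omega)\big).$$
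Condition on a successful history. By (8), (10) and Fact 3,
$$\hat g_k\le g(\mu_{k-m},\mu_m)+4\xi D_{m,k}^{-2}.$$
For $k\ge s$ we have $\omega(k-m)\ge m$, so $\sum_{k\ge s}\hat g_k\le G_\omega+4\xi H_\omega$. Monotonicity also gives $(1-\xi)s'\hat g_{s'}\le\sum_{k=s}^{s'}\hat g_k$. Using $G_\omega\le H_\omega/2$, we obtain
$$X\ge\frac{(1-5\xi)T}{G_\omega+4\xi H_\omega}\ge\frac{T}{G_\omega+\varepsilon H_\omega}.\tag{14}$$

*Eliminations with $k>s'$.* Put $y_k=\hat\ell_k+4\eta\hat D_k$. By (9), $y_k<\mu_1$, and Fact 3 gives $g(y_k,\mu_1)\le\hat g_k$. Fact 1 then yields
$$\mathbb P(\bar x_{1,n_k}\le y_k)\le e^{-X}.$$
If arm 1 is discarded although $\bar x_{1,n_k}>y_k$, then all $k$ remaining averages exceed $y_k$. At least $b+1$ of these arms have index at least $k-b$. By (9), their means are at most $y_k-\eta\hat D_k$. Independence of the reward sequences and a union bound over sets of $b+1$ arms bound this probability by
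$$K^{b+1}\exp\big(-2(b+1)n_k\eta^2\hat D_k^2\big)\le K^{b+1}e^{-X}.$$
Here we used $n_k\hat D_k^2\ge\xi X$ and $b\ge1/(\xi\eta^2)$.

*Eliminations with $k\le s'$.* By (2), each of these discards arm 1 with probability at most $K\exp(-\xi T\Delta_2^2/s')$. This also covers the case $K\le s'$.

Summing the failure probabilities and using (14) completes the proof. ∎

### Proof of Corollary 5

In the first regime, $\mu_{\omega(k)}-\mu_k\ge(1-\rho)\Delta_k$. Hence $H_\omega\le(1-\rho)^{-2}H_1$, and Theorem 2 applies. In the second, convexity and $\ln\omega(k)\le\frac12\ln k$ give the first regime with $\rho=1/2$.

For the third, let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of independent standard exponential variables. The ratios $\Gamma_k/\Gamma_{K+1}$, $k\in[K]$, are distributed as uniform order statistics. We may therefore write $\mu_k=q(\ln(\Gamma_{K+1}/\Gamma_k))$, where $q$ is the inverse of $-\ln(1-F)$. The function $q$ is increasing and concave, so
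$$\frac{\Delta_{\omega(k)}}{\Delta_k}\le\frac{\ln(\Gamma_{\omega(k)}/\Gamma_1)}{\ln(\Gamma_k/\Gamma_1)}.$$
Almost surely, the right side is below one for each $k$ and tends to zero. Its supremum is thus below one, and its law depends on neither $F$ nor $K$. Take $\rho$ to be its $(1-\delta)$-quantile. ∎

### Proof of Proposition 6

Pass to a subsequence of budgets along which $n_k/T\to w_k$ for all $k\ge2$. Since $\sum_{k\ge2}w_k\le1$, some $k\ge2$ has $kw_k\le c/\ln K$. With $\gamma=1/(4K)$, take $\mu_i=3/4-\Delta_i$, where
$$\Delta_i=\gamma\max\left\{\frac{\ln i}{\ln k},\ \frac{i-1}{k-1}\right\}.$$
These gaps are convex in log-rank, and
$$\gamma^2H_1\le\sum_{i=2}^k\frac{\ln^2k}{\ln^2i}+\sum_{i>k}\frac{(k-1)^2}{(i-1)^2}\le ck.$$

Suppose first that $w_K=0$. With probability at least $4^{-Kn_K}$, the first $n_K$ rewards are all zero for arm 1 and all one for the other arms. Hence $\mathcal E=0$.

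Otherwise, form $\lambda$ by lowering $\mu_1$ to $\mu_k-\gamma/(2K)$, which gives this arm rank $k$. Under $\lambda$, the arms are discarded in their true order with probability tending to one along the subsequence. Thus $\mathbb E_\lambda[N_1]/T\to w_k$. Fact 2 and (1) give
$$\mathcal E(\mu)\le cw_k\gamma^2\le\frac{c}{H_1\ln K}.\qquad∎$$

### Proof of Theorem 7

Let $Q$ be the quantile function of the distance from a random mean to $x^*$. It is strictly increasing and regularly varying at zero with index $\beta=1/\alpha$. We use three standard properties [18, Section 1.5]. As $u\downarrow0$, we have $Q(tu)/Q(u)\to t^\beta$ locally uniformly in $t>0$, and $Q(u)=u^{\beta+o(1)}$. Also, for every $\beta'\in(0,\beta)$ there is $c'>0$ with
$$Q(v)/Q(u)\ge c'(v/u)^{\beta'}\qquad(0<u\le v<1).\tag{15}$$
Realize the sorted means as $\mu_k=x^*-Q(\Gamma_k/\Gamma_{K+1})$, with uniformly random labels. Almost surely, $\mu_1\to x^*$, and for each fixed $k$,
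$$\Delta_k/Q(1/K)\to\Gamma_k^\beta-\Gamma_1^\beta.\tag{16}$$
By (1),
$$\mu_1(1-\mu_1)H_1\le G\le H_1/2.\tag{17}$$

**Part 1.** Let $r_k=\sup_{K\ge k}\Delta_{\omega(k)}/\Delta_k$. Each ratio is below one, and so is its limit by (16). Hence $r_k<1$. Since
$$\frac{\Delta_{\omega(k)}}{\Delta_k}\le\frac{x^*-\mu_{\omega(k)}}{x^*-\mu_k},$$
inequality (15) gives $r_k\le(\Gamma_{\omega(k)}/\Gamma_k)^{\beta'}/c'\to0$. Therefore $\sup_KH_\omega/H_1<\infty$ almost surely. Theorem 4 and (17) give the claim.

**Part 2.** For $\beta\le1/2$, the series $\sum_{k\ge2}(\Gamma_k^\beta-\Gamma_1^\beta)^{-2}$ diverges almost surely. By (16),
$$\Delta_2^{-2}=o(H_1).\tag{18}$$
Any fixed number of initial terms of $H_\omega$ or $G_\omega$ therefore contributes $o(H_1)$. For the remaining terms, use $r_k\to0$ and Fact 3. This gives $H_\omega=(1+o(1))H_1$ and $G_\omega\le G+o(H_1)$. By Theorem 4,
$$1/\mathcal E\le G+(\varepsilon+o(1))H_1,$$
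and (17) proves the stated bound on $\mathcal EG$.

Taking $x=\mu_1$ in (5) shows that $T^*\ge G$. For the reverse bound, fix $\xi\in(0,1)$ and take $\tau$ from Fact 3. Put $w_1=\xi$, and divide the remaining weight in proportion to $g(\mu_k,\mu_1-\tau\Delta_k)$. If $x\le\mu_1-\tau\Delta_k$, the first term in (5) is at least $2\xi\tau^2\Delta_2^2$. Otherwise, the second is at least $(1-\xi)/(G+\xi H_1)$. Since $\xi$ is arbitrary, (17) and (18) give $T^*/G\to1$.

Finally, let $\varepsilon_K\to0$ so slowly that $c_{\varepsilon_K}\le\ln K$ for large $K$. If $\alpha>2$, then $\Delta_2^{-2}=K^{2/\alpha+o(1)}$, while $H_1\ge K-1$. Hence $c_{\varepsilon_K}\Delta_2^{-2}=o(H_1)$, and $\mathcal EG\ge1-o(1)$. The algorithm is consistent by its version of (4). Part 3 with $a=2$ then gives $\mathcal EG\to1$ in probability.

**Part 3.** Define
$$\bar G=K\int_{x<\mu_2}g(x,\mu_1)\,dF(x).$$
Expand $\mathbb E[\mathcal E\bar G]$ according to the label $i$ of the best arm. Call its mean $\theta$, and let $\lambda$ be the labelled instance in which $\theta$ is replaced by the integration variable $x$. Arm $i$ is suboptimal in $\lambda$, so (6) gives $\mathcal E\,g(x,\theta)\le w_i(\lambda)$. By Tonelli's theorem,
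$$\mathbb E[\mathcal E\bar G]\le K\iint_{\theta>\max\lambda}\sum_iw_i(\lambda)\,dF^{\otimes K}(\lambda)\,dF(\theta)\le K\int F(\theta)^K\,dF(\theta)\le1.$$

It remains to show that $\bar G/G\to1$ in probability. Put $g_2=g(\mu_2,\mu_1)$. Given $\mu_1$ and $\mu_2$, the quantity $G-g_2$ is a sum of $K-2$ i.i.d. terms in $[0,g_2]$. Its conditional mean is
$$G'=\frac{K-2}{KF(\mu_2)}\,\bar G=(1+o(1))\bar G,$$
and its conditional variance is at most $g_2G'$. Thus $|G-G'|\le g_2+O_{\mathbb P}(\sqrt{g_2G'})$. By (1), (17) and (18), $g_2=o(G)$. Hence $G'/G\to1$ in probability, as required.

**Part 4.** Fix $a>0$, and let $\mathcal B$ be the set of labelled instances with $\mathcal EH_1\le a$. By (17), it suffices to bound $\mathbb P(\mathcal B)$ away from zero. Put $c_F=32/(x^*(1-x^*))$, and choose $N$ with $\sum_{k=2}^Na/(3c_Fk)>1$.

Let $U_1,\dots,U_K,V_2,\dots,V_N$ be independent uniform variables on $(0,1)$. Set
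$$\lambda_i=x^*-Q(U_i),\qquad\theta_k=x^*-Q(V_k/K).$$
Write $\lambda_{(i)}$ for the $i$-th largest mean and $d_i=\lambda_{(1)}-\lambda_{(i)}$. Let $\mu^k$ be $\lambda$ with $\lambda_{(k)}$ replaced by $\theta_k$. For a constant $\kappa>0$ chosen below, put $\gamma=\kappa Q(1/K)$. Let $\mathcal A$ be the event that:

- the $N$ smallest $U_i$ are below $2/K$;
- both $d_k$ and $\theta_k-\lambda_{(1)}$ lie in $(\gamma k,2\gamma k)$ for $2\le k\le N$;
- $\sum_{i>N}d_i^{-2}<1/(\gamma^2N)$.

We first show that $\liminf_K\mathbb P(\mathcal A)>0$. In the representation by the $\Gamma_i$, we have almost surely
$$Q(1/K)^2\sum_{i>N}d_i^{-2}\to\sum_{i>N}(\Gamma_i^\beta-\Gamma_1^\beta)^{-2}.$$
This follows from (16) and dominated convergence, using (15) with $\beta'\in(1/2,\beta)$. When $\Gamma_1<1$, the limit is at most
$$Y=\sum_{i>N}\big(\max\{(\Gamma_i-\Gamma_N)^\beta-1,\,0\}\big)^{-2}.$$
The variable $Y$ is finite with positive probability, and it is independent of $\Gamma_1,\dots,\Gamma_N$ and the $V_k$. Choose $\kappa<1/(8N)$ such that $\mathbb P(Y<1/(\kappa^2N))>0$. The conditions
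$$\Gamma_N<1,\qquad \Gamma_k^\beta-\Gamma_1^\beta\in(\kappa k,2\kappa k),\qquad\Gamma_1^\beta-V_k^\beta\in(\kappa k,2\kappa k)\qquad(2\le k\le N)$$
define a nonempty open set, as seen by taking $\Gamma_1^\beta=1/2$. Together with the bound on $Y$, they hold with positive probability and imply $\mathcal A$ for all large $K$.

Next, on $\mathcal A$ and for large $K$,
$$H_1(\mu^k)\le\sum_{i\le N}\frac1{\gamma^2(k\vee i)^2}+\frac1{\gamma^2N}\le\frac3{\gamma^2k},\qquad\mathrm{kl}(\lambda_{(k)},\theta_k)\le c_F\gamma^2k^2.$$
Suppose none of $\lambda,\mu^2,\dots,\mu^N$ belongs to $\mathcal B$. Then $P_e\to0$ on $\lambda$. By (6), the arm of rank $k$ has $w_i(\lambda)\ge a/(3c_Fk)$. These weights sum to more than one, which is impossible. So on $\mathcal A$, at least one of the $N$ instances lies in $\mathcal B$.

Finally, on $\mathcal A$ the arm $i$ changed in $\mu^k$ has $U_i<2/K$ and becomes the best arm. For fixed $i$, the vector obtained by replacing $U_i$ with $V_k/K$ is independent of $U_i$ and has density at most $K$. Therefore
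$$\mathbb P(\mathcal A,\ \mu^k\in\mathcal B)\le\sum_i\frac2K\cdot K\cdot\mathbb P(\lambda\in\mathcal B,\ i\text{ is best in }\lambda)=2\,\mathbb P(\mathcal B).$$
It follows that $\mathbb P(\mathcal A)\le2N\,\mathbb P(\mathcal B)$, which completes the proof. ∎
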